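# Online Task Placement on Heterogeneous Servers: Tight Bounds for Two Resources

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to place multi-resource tasks on $k$ heterogeneous servers without knowing the future. Implementations of Dominant Resource Fairness for such servers (DRFH) leave this step to a Best-Fit heuristic. Tasks are indivisible, are placed on arrival, are never moved, and depart at unknown times. A rule is measured by the factor of extra capacity it needs over the offline optimum. With two resources, Best-Fit needs a factor of at least $k$. We design a deterministic rule that needs $O(\sqrt{\log k/\log\log k})$, and prove this order optimal even for randomized rules. If tasks never depart, the optimal factor is $\Theta(\log\log k)$. A third resource raises the two factors to $\Omega(\sqrt k)$ and $\Theta(\log k)$. We also consider divisible tasks that wait for servers to offer capacity. With two resources, one greedy rule maximizes the cumulative use of both on every input, and it attains given DRFH entitlements exactly. With three resources and $n$ users, no rule for this setting can guarantee each user more than $1/n$ of its entitlement.

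## I. Introduction

A cloud scheduler decides how many tasks each user may run and where each task runs. The second decision matters because servers differ in both size and proportions. A poorly placed task can exhaust the memory of one server and strand its processors, or occupy the only server that a later task could use.

Wang, Li and Liang [1] address the first decision with DRFH, which extends Dominant Resource Fairness [2] to heterogeneous servers. Its guarantees hold for a linear program in which tasks are divisible and all placements are chosen together. To schedule whole tasks one at a time, they propose a Best-Fit heuristic and evaluate it on traces with two resources, CPU and memory. They do not determine how close this or any other online rule can come to the offline placement.

Existing theory suggests a discouraging answer. Im et al. [3] show that servers with resource-dependent capacities are as hard to balance online as *unrelated machines*, on which a task's size may depend arbitrarily on the machine. That model costs a factor of $\Theta(\log k)$ when tasks are permanent [4], [5], and nearly $k$ when they depart [6]. However, the lower bound of [3] uses a number of resources that grows with $k$, whereas cluster schedulers track only a few.

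This paper determines the optimal competitive ratio for two resources up to constant factors, and shows that a third resource makes it exponentially larger (Table I). Our main result is a rule called **Tiered Best-Fit**, which matches tasks to servers by size as well as by proportions. It is $O(\sqrt{\log k/\log\log k})$-competitive for all positive capacities and demands and for arbitrary arrivals and departures. The guarantee holds even against an optimum that migrates tasks freely.

**Table I.** Optimal competitive ratio for placing indivisible tasks on $k$ servers.

| Resources | Tasks may depart | Tasks are permanent |
|---|---|---|
| 1 | $\Theta(1)$ [7] | $\Theta(1)$ [4] |
| 2 | $\Theta\big(\sqrt{\log k/\log\log k}\big)$ (Props. 1, 3) | $\Theta(\log\log k)$ (Props. 2, 4) |
| Any fixed $m\ge3$ | $\Omega(\sqrt k)$ (Prop. 3) | $\Theta(\log k)$ (Prop. 4, with the upper bound of [8]) |

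We then turn to systems in which tasks wait and servers offer their free capacity, as in Mesos [9]. For divisible tasks and two resources, a sliding-window form of Best-Fit does as well as a scheduler that knows the future. Given the DRFH entitlements, it fills them exactly, in whatever order the servers appear. This too fails with three resources (Sec. V).

## II. Related Work

Work following DRFH has concentrated on defining the allocation. Friedman et al. [10] treat indivisible tasks through lotteries, while [11] and [12] add placement constraints. Stolyar [13] analyzes greedy placement on heterogeneous servers in a stochastic large-scale limit. Our results concern worst-case inputs.

In online load balancing, machines that differ only in speed admit a constant ratio even with departures [7]. So do identical machines with nested eligibility sets [14]. Arbitrary eligibility sets force a ratio of $\Omega(\log k)$ for permanent tasks [5] and $\Omega(\sqrt k)$ with departures [15]. On unrelated machines with departures, the trivial ratio $O(k)$ is optimal up to a logarithmic factor [6].

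The closest work is [3], which studies our model without departures and proves an $\Omega(\log k)$ lower bound using $O(\log k)$ resources. For two resources, the best earlier upper bounds we know are the general ones: $O(\log k)$ for permanent tasks [8] and $O(k)$ with departures.

Several of our ingredients are borrowed. The adversaries in Sec. IV-D follow the patterns of [5] and [15]; our contribution there is to realize them with two and three resources. Preferring the least capable of the suitable servers is the idea behind [7] and [14]. Sec. IV-C uses doubling groups, as in the machine smoothing of [3], and blocks modeled on the discretization of concave functions in interpolation theory [16].

The window rule of Sec. V adapts the shadow measure of Beiglböck and Juillet [17] to capacity inequalities, and its analysis follows the potential method of [18]. A similar nearest-neighbor rule is used to blend water streams [19].

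## III. System Model and Placement Objective

### A. Basic Setting

There are $k$ servers and $m$ resources. Server $l$ has capacity $\mathbf c_l\in\mathbb R^m_{>0}$, and a task has demand $\mathbf d\in\mathbb R^m_{>0}$. Logarithms are to base 2, and asymptotic statements assume $k\ge4$. The number of copies of $\mathbf d$, possibly fractional, that server $l$ can hold is

$$n_l(\mathbf d)=\min_r\, c_{lr}/d_r .$$

Any resource attaining this minimum is *dominant* for $\mathbf d$ on $l$.

We call resource 1 CPU. When $m=2$, we call resource 2 memory, and the *shape* of a vector $\mathbf x$ is $s(\mathbf x)=x_1/x_2$.

### B. Online Placement

The servers are known in advance. Tasks arrive one at a time, and each must be placed at once on a single server. A task stays there until it departs, and its departure time is not announced. A task that has arrived and not departed is *active*.

The *load* of a server is the largest ratio, over resources, of its active demand to its capacity. The *cost* of a placement is the largest load of any server at any time. It is thus the factor by which capacities must be enlarged to avoid overload. A rule is *$\alpha$-competitive* if, on every fixed input, its expected cost is at most $\alpha$ times the least offline cost, OPT.

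A set of tasks is *feasible* if it can be placed with all loads at most 1. An input is *admissible* if its active set is feasible at every moment, possibly through different placements at different moments. The standard doubling argument lets us restrict attention to such inputs.

**Lemma 1.** *A deterministic rule with cost at most $\alpha$ on every admissible input yields a $4\alpha$-competitive rule. This holds even if the optimum may migrate tasks.*

**Proof:** Start with the estimate $\lambda=\min_l 1/n_l(\mathbf d)\le\mathrm{OPT}$, where $\mathbf d$ is the first task, and run the rule on capacities $\lambda\mathbf c_l$. If the run cannot place the next task within true load $\alpha\lambda$, then $\mathrm{OPT}>\lambda$. In that case, double $\lambda$ and begin a new run with this task, ignoring earlier tasks. The final estimate is at most $2\,\mathrm{OPT}$, and the loads of all runs add up to at most $2\alpha$ times that estimate. ∎

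### C. Best-Fit and Its Inefficiency

With two resources, the heuristic of [1] considers the servers that have room for $\mathbf d$. It selects the one minimizing $|d_2/d_1-\bar c_{l2}/\bar c_{l1}|$, where $\bar{\mathbf c}_l$ is the free capacity.

Take one server $(k,1)$ and $k-1$ servers $(1,3)$, and enlarge them all by a factor $\alpha$ with $1\le\alpha<k$. Submit $\lfloor\alpha\rfloor$ tasks $(1,1)$. The first server always scores at most 1 and the others score 2, so every task goes to the first server. A task $(k,1)$ now fits nowhere, although the whole set is feasible on the original servers. Best-Fit therefore needs an enlargement of at least $k$, even without departures.

The example shows that a good rule must also account for the size of a task relative to a server.

## IV. Tiered Best-Fit and Its Optimality

In this section, we describe the rule and bound its cost. We then give a sharper bound for permanent tasks and prove matching lower bounds. We take $m=2$ until Sec. IV-D.

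### A. Tiered Best-Fit

Let $K=\max\{2,(\log k)^{1/8}\}$, and define the *class* of a number $x>0$ as $\kappa(x)=\lfloor\log_K x\rfloor$. Let $\Lambda$ be the least power of two that is at least $\log_K k+3$. Then $\Lambda=O(\log k/\log\log k)$. The *scales* are $\sigma=1,2,4,\dots,\Lambda$.

For each resource $r$, scale $\sigma$ and integer $q$, the *tier* $(r,\sigma,q)$ consists of the servers with $\lfloor\kappa(c_{lr})/\sigma\rfloor=q$. Each resource also has a *global tier* containing all servers. Tiers with different labels are treated as distinct.

In a tier $T$ of resource $r$, order the servers by increasing $c_{lr}/c_{lr'}$, where $r'$ is the other resource. The servers on which $r$ is dominant for a task $\mathbf d$ form a prefix of this order, called the *prefix of $\mathbf d$*. We use three quantities:

- $G_T(l)$ is the total $r$-capacity of server $l$ and its predecessors.
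- $G_T(\mathbf d)$ is the total $r$-capacity of the prefix of $\mathbf d$. Thus $G_T(\mathbf d)/d_r$ is the sum of $n_l(\mathbf d)$ over that prefix.
- $X_{Tl}$ is the total $r$-demand of the active tasks placed on $l$ through $T$.

Call $\mathbf d$ *small* if $\sum_l n_l(\mathbf d)\ge k$, and *large* otherwise. An arriving task is placed in two steps.

*Step 1: choose a tier.* A small task chooses the global tier maximizing $G_T(\mathbf d)/d_r$. A large task has one *candidate* tier for each resource $r$ and scale $\sigma$, namely

$$\Big(r,\ \sigma,\ \Big\lfloor\frac{\kappa(d_r)-2}{\sigma}\Big\rfloor+1\Big).$$

It chooses the candidate maximizing

$$\frac{G_T(\mathbf d)}{d_r\sqrt\sigma}. \tag{1}$$

*Step 2: choose a server.* In the chosen tier $T$, consider the servers with

$$G_T(\mathbf d)/2<G_T(l)\le G_T(\mathbf d). \tag{2}$$

Place the task on the one minimizing $(X_{Tl}+d_r)/c_{lr}$.

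Ties are broken in a fixed order. Intuitively, the discount $\sqrt\sigma$ steers a task toward servers near its own size, unless a coarser tier offers much more room. Condition (2) then keeps the half of the prefix, by capacity, that is nearest to the task in shape.

### B. Analysis of the Load

We first show that the tier chosen by a large task controls how much room the task has on all servers of comparable size.

**Lemma 2.** *Suppose a large task $\mathbf d$ chooses a tier $T$ of resource $r$ and scale $\sigma$. For every integer $u\ge1$,*

$$\sum_{l:\ 1/K\le n_l(\mathbf d)\le K^u} n_l(\mathbf d)\ \le\ 14\sqrt{\frac{\min\{u,\Lambda\}}{\sigma}}\;\frac{G_T(\mathbf d)}{d_r}.$$

**Proof:** Let $l$ be a server in the sum, and let $\rho$ be dominant for $\mathbf d$ on $l$. Put $a=\kappa(d_\rho)-2$ and $i=\kappa(c_{l\rho})$. We have $c_{l\rho}=n_l(\mathbf d)\,d_\rho$. Since the task is large, $n_l(\mathbf d)<k\le K^{\Lambda-3}$. Hence

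$$a<i\le a+\min\{u+2,\Lambda\}.$$

Let $\tau^*$ be the least power of two that is at least $\min\{u+2,\Lambda\}$. Then $\tau^*\le\min\{4u,\Lambda\}$.

Let $\tau$ be the least power of two with $\lfloor i/\tau\rfloor\le\lfloor a/\tau\rfloor+1$. Since $i\le a+\tau^*$, we have $\tau\le\tau^*$. We claim that

$$\lfloor i/\tau\rfloor=\lfloor a/\tau\rfloor+1.$$

For $\tau=1$, this follows from $i>a$. For $\tau>1$, minimality gives $\lfloor 2i/\tau\rfloor\ge\lfloor 2a/\tau\rfloor+2$, and halving and rounding down gives the claim.

Thus $l$ lies in the prefix of $\mathbf d$ in its candidate of resource $\rho$ and scale $\tau$. By (1), the sum of $n_l(\mathbf d)$ over that prefix is at most $\sqrt{\tau/\sigma}\,G_T(\mathbf d)/d_r$. Summing over both resources and all scales $\tau\le\tau^*$ proves the lemma, because

$$2\sum_{\tau\le\tau^*}\sqrt\tau\ \le\ 7\sqrt{\tau^*}\ \le\ 14\sqrt{\min\{u,\Lambda\}}.$$

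∎

The next lemma is the main step. The tasks choosing one tier may have many sizes and shapes, and the offline placement may spread them over the entire cluster. We bound their total demand through a few *witness* tasks, each of which accounts for a separate range of sizes.

Set $\beta_T=2$ for a global tier, and $\beta_T=14\big(\sqrt\sigma+\sqrt{\Lambda/\sigma}\big)$ for a tier of scale $\sigma$.

**Lemma 3.** *Let $T$ be a tier of resource $r$. Let $J$ be a feasible set of tasks, each of which chooses $T$ and satisfies $G_T(\mathbf d)\le W$. Then $\sum_{\mathbf d\in J}d_r\le\beta_TW$.*

**Proof:** By symmetry, take $r=1$. Assume $J$ is nonempty, and fix a placement of $J$ with all loads at most 1. For a task $\mathbf e$, let

$$w_l(\mathbf e)=\min\{c_{l1},\,s(\mathbf e)\,c_{l2}\}=e_1\,n_l(\mathbf e).$$

This quantity is nondecreasing in $s(\mathbf e)$. The two capacity constraints of server $l$ give the following fact.

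(∗) If every task placed on $l$ has shape at most $s(\mathbf e)$, then their total CPU demand is at most $w_l(\mathbf e)$.

*Case 1: $T$ is global.* Let $\mathbf e\in J$ have the largest shape. Its prefixes in the two global tiers cover all servers, so Step 1 gives $\sum_l n_l(\mathbf e)\le2G_T(\mathbf e)/e_1$. By (∗), the CPU demand of $J$ is at most $\sum_lw_l(\mathbf e)\le2W$.

*Case 2: $T$ has scale $\sigma$.* Call $\kappa(d_1)$ the class of task $\mathbf d$. Since $T$ is a candidate of every task in $J$, their classes lie among $\sigma$ consecutive integers.

Let $\mathbf e^1$ be a task of largest shape in $J$. Given $\mathbf e^j$, of class $a_j$, let $\mathbf e^{j+1}$ have the largest shape among the tasks of $J$ with class below $a_j$. Stop when there are none. The resulting witnesses have classes $a_1>\dots>a_p$ and nonincreasing shapes.

Assign each $\mathbf d\in J$ to the first witness $\mathbf e^j$ with $a_j\le\kappa(d_1)$. One exists by the stopping rule. Task $\mathbf d$ was available when $\mathbf e^j$ was selected, so $s(\mathbf d)\le s(\mathbf e^j)$.

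Say that $\mathbf e^j$ *reaches* server $l$ if $w_l(\mathbf e^j)\ge K^{a_j}$. If $\mathbf d$ is placed on $l$, then its witness reaches $l$, because

$$w_l(\mathbf e^j)\ge w_l(\mathbf d)\ge d_1\ge K^{a_j}.$$

For each occupied server $l$, let $j(l)$ be the index of the first witness that reaches it. Every task on $l$ has a witness of index at least $j(l)$, and so has shape at most $s(\mathbf e^{j(l)})$. By (∗),

$$\sum_{\mathbf d\in J}d_1\ \le\ \sum_{j=1}^p\ e^j_1\sum_{l:\ j(l)=j}n_l(\mathbf e^j). \tag{3}$$

Consider a server with $j(l)=j$. Since $w_l(\mathbf e^j)\ge K^{a_j}>e^j_1/K$, we have $n_l(\mathbf e^j)>1/K$. If $j\ge2$, put $u_j=a_{j-1}-a_j\ge1$. The preceding witness does not reach $l$, so

$$w_l(\mathbf e^j)\le w_l(\mathbf e^{j-1})<K^{a_{j-1}}\le K^{u_j}e_1^j .$$

Thus $n_l(\mathbf e^j)<K^{u_j}$. By Lemma 2, term $j$ of (3) is at most $14\sqrt{u_j/\sigma}\,W$.

For $j=1$, we have $n_l(\mathbf e^1)<k\le K^\Lambda$. Lemma 2 with $u=\Lambda$ bounds the first term by $14\sqrt{\Lambda/\sigma}\,W$. Finally,

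$$\sum_{j\ge2}\sqrt{u_j}\ \le\ \sum_{j\ge2}u_j\ =\ a_1-a_p\ <\ \sigma ,$$

so (3) is at most $\beta_TW$. ∎

We can now prove the main upper bound.

**Proposition 1 (Upper bound with departures).** *With two resources, Tiered Best-Fit has cost $O(\sqrt{\log k/\log\log k})$ on every admissible input. By Lemma 1, it yields a deterministic rule with a competitive ratio of the same order.*

**Proof:** Suppose an arriving task $\mathbf d$ chooses tier $T$ of resource $r$, and write $G=G_T(\mathbf d)$. If the task is small, then $G\ge kd_r/2$. If it is large, then $G>0$ by Lemma 2, since some server has $n_l(\mathbf d)\ge1$. Hence the set $E$ of servers satisfying (2) is nonempty, and its total $r$-capacity is at least $G/2$.

By (2), an active task $\mathbf d'$ placed through $T$ on a server $l\in E$ has $G_T(\mathbf d')<2G_T(l)\le2G$. These tasks form a feasible set. Lemma 3 therefore gives

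$$\sum_{l\in E}X_{Tl}\le2\beta_TG .$$

If $T$ is global, averaging over $E$ gives

$$\min_{l\in E}\frac{X_{Tl}+d_r}{c_{lr}}\le\frac{4G+kd_r}{G/2}\le12 .$$

Otherwise, every server of $T$ has $\kappa(c_{lr})\ge\kappa(d_r)-1$, so $d_r/c_{lr}<K^2$. Some $l\in E$ has $X_{Tl}/c_{lr}\le4\beta_T$, so the minimum in Step 2 is at most $4\beta_T+K^2$.

Departures only decrease $X_{Tl}$. These bounds on $X_{Tl}/c_{lr}$ therefore hold for all servers at all times.

Resource $r$ is dominant on $l$ for every task counted in $X_{Tl}$. These tasks thus add at most $X_{Tl}/c_{lr}$ to the load in either resource. Each server belongs to two global tiers and to two tiers of each scale, so its load is at most

$$24+2\sum_\sigma\Big(56\sqrt\sigma+56\sqrt{\Lambda/\sigma}+K^2\Big)=O\big(\sqrt\Lambda+K^2\log\Lambda\big).$$

Since $K^2=O((\log k)^{1/4})$, the claim follows. ∎

Case 1 of Lemma 3 remains valid when the offline placement splits tasks across servers, as the DRFH program does. Consequently, if all tasks are small and every user stays within its current DRFH entitlement, the cost is at most 24 for every $k$.

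### C. Permanent Tasks

Without departures, the cluster can be reduced to subproblems with only $O(\log^2k)$ machines each. We solve these using a theorem of Aspnes et al. [4]: on $M$ unrelated machines, where each permanent task has an arbitrary and possibly infinite size on each machine, a deterministic online rule is $O(\log M)$-competitive for the maximum load.

**Proposition 2 (Upper bound without departures).** *With two resources and permanent tasks, there is a deterministic $O(\log\log k)$-competitive rule.*

**Proof:** By the argument of Lemma 1, assume that the set of all tasks is feasible. Let $p_l(\mathbf d)=1/n_l(\mathbf d)$. Call a placement *$\beta$-bounded* if each task has $p_l(\mathbf d)\le1$ on its server, and these values sum to at most $\beta$ on each server. A feasible placement is 2-bounded. We modify it in three stages, using partitions that depend only on the servers.

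*Stage 1: discard tiny servers.* Discard a server if another is at least $k$ times as large in both resources. By transitivity, some surviving server is also that much larger. Move the discarded server's tasks there. Each survivor gains at most $k\cdot2/k$, so the placement is 4-bounded.

Order the survivors by increasing shape. If $l$ precedes $l'$, then

$$c_{l1}<k\,c_{l'1}\quad\text{and}\quad c_{l'2}<k\,c_{l2}. \tag{4}$$

Indeed, given the order of their shapes, a violation of either inequality would make one server at least $k$ times the other in both resources.

*Stage 2: form blocks.* Cut the ordered list into blocks, and call the first server of each block its *leader*. A new block starts at the first server that has at least $k^2$ times the CPU and at most $k^{-2}$ times the memory of the current leader.

A task *belongs to* the last block whose leader has shape at most that of the task. If there is no such block, it belongs to block 1. Let $\mathbf d$ belong to block $j$.

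- If $\mathbf d$ is placed in block $j+2$ or later, move it to leader $j+1$. Memory is dominant for $\mathbf d$ on both servers. By (4), the old server has at most $k$ times the memory of leader $j+2$, and hence at most $1/k$ times that of leader $j+1$.
- If $\mathbf d$ is placed in block $j-2$ or earlier, move it to leader $j$. CPU is dominant on both servers. The old server has at most $k$ times the CPU of leader $j-1$, and hence at most $1/k$ times that of leader $j$.

Each move divides $p_l(\mathbf d)$ by at least $k$, and these values totaled at most $4k$. The tasks belonging to block $j$ thus have an 8-bounded placement on blocks $j-1$, $j$ and $j+1$. We run a separate online rule for each $j$ on these three blocks. Each server takes part in at most three runs.

*Stage 3: form pools.* By (4) and the definition of blocks, each server is within a factor $k^2$ of its leader in at least one resource. The three blocks can therefore be split into $O(\log k)$ families, in each of which one resource varies by a factor of at most 2.

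Sort each family by decreasing capacity in the other resource. Cut it into consecutive *pools* of sizes $1,2,4,\dots$, of which only the last may be incomplete. For a complete pool $P$, let $\hat{\mathbf c}_P$ be the componentwise minimum of its capacities, and let $\hat p_P(\mathbf d)=\max_r d_r/\hat c_{Pr}$.

Regard each complete pool $P$ as one unrelated machine. The size of $\mathbf d$ on it is $\hat p_P(\mathbf d)/|P|$ if $\hat p_P(\mathbf d)\le2$, and is infinite otherwise. There are $M=O(\log^2k)$ machines.

Every server in the pool following $P$ has capacity at most $2\hat{\mathbf c}_P$. Assign the tasks of each pool to the preceding pool, leaving those of each family's first pool in place. Machine $P$ receives the tasks of at most $3|P|$ servers, all with finite size. Its load is at most $3|P|\cdot2\cdot8/|P|=48$.

The rule of [4] therefore keeps all machine loads at $O(\log M)$. When it selects $P$, place the task on the member of $P$ with the least total $\hat p_P$ so far. That total is at most the load of machine $P$, and the task adds at most 2. The total bounds the true load from this run, which is thus $O(\log\log k)$. ∎

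### D. Lower Bounds

Both lower bounds use the following clusters. A *batch* is a set of identical tasks with total CPU demand 1.

**Lemma 4.** *For integers $L,\Gamma\ge2$, there is a cluster divided into racks $1,\dots,L$, each with total CPU 1, and a task type for each interval $[a,b]\subseteq[1,L]$, such that:*

1. *a batch of type $[a,b]$ is feasible on any one rack $j\in[a,b]$;*
2. *a single task of type $[a,b]$ causes load at least $\Gamma$ on any server outside these racks.*

*The cluster has $L$ servers if $m\ge3$, and fewer than $\Gamma^L$ servers if $m=2$.*

**Proof:** For $m=3$, let rack $j$ be one server $(1,\Gamma^j,\Gamma^{-j})$, and let type $[a,b]$ be $(1,\Gamma^a,\Gamma^{-b})$. Both properties are immediate. For $m>3$, repeat the first coordinate.

For $m=2$, let rack $j$ have $\Gamma^{L-j}$ servers with capacity $(\Gamma^{j-L},\Gamma^{-jL})$. Let type $[a,b]$ be $(\Gamma^{a-L},\Gamma^{1-(b+1)L})$. If $a\le j\le b$, then $\Gamma^{j-a}$ tasks fill the CPU of one server exactly. Their memory demand is

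$$\Gamma^{j-a+1-(b+1)L}\le\Gamma^{-bL}\le\Gamma^{-jL},$$

which proves property 1. One task has CPU load $\Gamma^{a-j}\ge\Gamma$ if $j<a$, and memory load $\Gamma^{1+(j-b-1)L}\ge\Gamma$ if $j>b$. ∎

We can pad the cluster to any larger size with servers so small that property 2 still holds. Each input below is random, is independent of the rule, and always has $\mathrm{OPT}\le1$. A lower bound on the expected cost therefore holds for some fixed input, even if the rule is randomized.

**Proposition 3 (Lower bounds with departures).** *Every randomized rule has competitive ratio $\Omega(\sqrt{\log k/\log\log k})$ on some cluster of $k$ servers with two resources. For each $m\ge3$, the corresponding bound is $\Omega(\sqrt k)$.*

**Proof:** For an integer $A\ge2$, apply Lemma 4 with $L=A^2$ and $\Gamma=A$. Add a *hub* server with CPU $A$ and enough of the other resources to hold any $A$ batches.

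In phase $j=1,\dots,L$, submit $A$ batches of type $[j,j]$. Then let all of them depart except one, chosen uniformly at random. Placing the surviving batch on rack $j$ and the others on the hub gives cost at most 1.

Let $Z$ be the cost of the online rule, and let $Y_j\le A$ be the CPU demand it places outside the hub in phase $j$. Then $Y_j\le Z$. Indeed, either all of this demand is on rack $j$, whose total CPU is 1, or property 2 gives $Z\ge A$.

The survivor of phase $j$ is chosen after that phase's placements. It therefore leaves expected CPU demand $1-\mathbb E[Y_j]/A$ on the hub. At the end of the input,

$$A\,\mathbb E[Z]\ \ge\ \sum_{j=1}^{A^2}\Big(1-\frac{\mathbb E[Y_j]}A\Big)\ \ge\ A^2-A\,\mathbb E[Z].$$

Hence $\mathbb E[Z]\ge A/2$. Choose the largest $A$ with $A^{A^2}\le k$ if $m=2$, and with $A^2+1\le k$ if $m\ge3$. ∎

**Proposition 4 (Lower bounds without departures).** *For permanent tasks, every randomized rule has competitive ratio $\Omega(\log\log k)$ on some cluster of $k$ servers with two resources. For each $m\ge3$, the corresponding bound is $\Omega(\log k)$.*

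**Proof:** Apply Lemma 4 with $L=\Gamma=2^h$, and let $I_0=[1,L]$. In round $t=0,\dots,h-1$, submit $|I_t|/2$ batches of type $I_t$. Then let $I_{t+1}$ be the left or right half of $I_t$, with equal probability. Placing each round's batches on the discarded half gives cost at most 1.

Given an online rule, define an auxiliary placement that agrees with it whenever it places a task within the task's interval. Otherwise, the auxiliary placement uses the first rack of that interval. Let $Z'$ be the CPU demand that this placement puts on the final rack $I_h$.

The rule's cost is at least $Z'$. This is clear if the two placements agree. If they do not, the cost is at least $\Gamma$, which exceeds the total CPU demand $L-1$.

Given the placements through round $t$, the final rack is uniform on $I_t$. Each round thus contributes $1/2$ to $\mathbb E[Z']$, and $\mathbb E[Z']=h/2$. Choose the largest $h$ with $L^L\le k$ if $m=2$, and with $L\le k$ if $m\ge3$. ∎

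## V. Practical Considerations

So far, tasks have been placed on arrival. Many systems instead keep a backlog and launch tasks when a server offers capacity. We now show that, with two resources and divisible tasks, such a system needs no extra capacity.

### A. Scheduling on Resource Offers

The input is an arbitrary sequence of task arrivals and *offers* $\mathbf c\ge\mathbf 0$. At an offer, the scheduler irrevocably launches part of the backlog with total demand at most $\mathbf c$. Any unused part of the offer lapses. Offers with a zero coordinate cannot be used, so we ignore them.

**Window Best-Fit** lines up the backlog by increasing shape. A *window* is a contiguous stretch of this line, whose end tasks may be cut. Let $\mu$ be the smaller of $c_2$ and the total memory demand of the backlog. As a window of memory $\mu$ slides to the right, its CPU demand is continuous and nondecreasing.

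1. If the rightmost such window has CPU at most $c_1$, launch it.
2. Otherwise, if the leftmost has CPU at least $c_1$, launch its initial part with CPU exactly $c_1$.
3. Otherwise, launch an intermediate window with CPU exactly $c_1$. Here $\mu=c_2$, since the two extreme windows differ.

For a backlog $B$ and $t\ge0$, define

$$F_B(t)=\sum_{\mathbf d\in B}\min\{d_1,\,t\,d_2\}.$$

This function is concave and nondecreasing, is zero at $t=0$, and is unchanged by splitting tasks. Its initial slope is the total memory demand, and its limit is the total CPU demand.

**Lemma 5.** *Suppose $F_B\le F_{B'}$ pointwise. Let $V$ be the window launched from $B$ at offer $\mathbf c$, and let $V'$ be any part of $B'$ with total demand at most $\mathbf c$. Then $F_{B\setminus V}\le F_{B'\setminus V'}$.*

**Proof:** The claim is trivial if $V=B$, so assume otherwise. Write $f=F_{B\setminus V}$ and $g=F_{B'\setminus V'}$. Since $V'$ fits in $\mathbf c$,

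$$g(t)\ge F_B(t)-\min\{c_1,tc_2\}.$$

Let $s^-$ and $s^+$ be the least and greatest shapes in $V$. If $V$ uses all the offered memory, then $F_V(t)=tc_2$ on $[0,s^-]$, so $f\le g$ there. If $V$ uses all the offered CPU, then $F_V(t)=c_1$ on $[s^+,\infty)$, so $f\le g$ there. We cover the remaining values of $t$ for each case of the rule.

*Case 1.* All memory is used, and no remaining task has shape above $s^-$. So $f$ is constant on $[s^-,\infty)$, while $g$ is nondecreasing.

*Case 2.* All CPU is used, and no remaining task has shape below $s^+$. So $f$ is linear on $[0,s^+]$, while $g$ is concave and $f(0)=g(0)$.

*Case 3.* Both resources are used in full, and no remaining shape lies strictly between $s^-$ and $s^+$. So $f$ is affine on $[s^-,s^+]$, while $g$ is concave. ∎

**Proposition 5 (Optimality on every input).** *Consider divisible tasks with two resources, and any fixed sequence of arrivals and offers. At every moment, Window Best-Fit has launched at least as much CPU demand, and at least as much memory demand, as any other scheduler, including an offline one.*

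**Proof:** The two backlogs start out equal. An arrival adds the same function to both sides of $F_B\le F_{B'}$, and an offer preserves the inequality by Lemma 5. Comparing initial slopes and limits shows that Window Best-Fit has no more backlog in either resource. ∎

Whole tasks require only limited headroom. Suppose every demand is at most $\boldsymbol\Delta$ and every offer is at least $2\boldsymbol\Delta$. Compute the window for $\mathbf c-2\boldsymbol\Delta$, and launch in full the at most two tasks that it cuts. The result fits in $\mathbf c$, and the rounding only lowers $F_B$. Proposition 5 therefore holds against any scheduler that receives the reduced offers.

### B. Realizing the DRFH Allocation

Suppose $n$ users each have an unlimited supply of identical divisible tasks. A user's *global dominant share* is the largest fraction it receives of any resource of the whole cluster. DRFH [1] makes these shares equal and as large as the servers allow. Let $N_i$ be the resulting number of tasks of user $i$, which we call its *entitlement*. A user's *deficit* is the part of its entitlement that is not running.

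The next result shows that the entitlements are all the scheduler needs to know.

**Proposition 6 (Exact DRFH).** *Consider divisible tasks with two resources and fixed DRFH entitlements. Run Window Best-Fit with the deficits as its backlog.*

1. *If the cluster starts empty and each server offers its capacity once, in any order, every user receives exactly its entitlement.*
2. *Start from any feasible placement. Suppose that in each round at least a fraction $\delta$ of each user's running tasks on each server finishes, after which all servers offer their free capacity. Then each round leaves at most $1-\delta$ times the previous total CPU deficit, and likewise for memory, without preemption.*

**Proof:** Let $x^*_{il}$ be the number of tasks of user $i$ on server $l$ in a DRFH allocation. Launching $x^*$ empties the backlog, so Proposition 5 gives part 1.

For part 2, let $x$ be the placement before the round, and let $x'\le(1-\delta)x$ be what remains after completions. The placement $(1-\delta)x+\delta x^*$ is feasible and contains $x'$. An offline scheduler can fill $x'$ up to this placement, stopping for each user once its deficit is zero. This leaves user $i$ with deficit

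$$(1-\delta)\max\Big\{0,\ N_i-\sum_lx_{il}\Big\}.$$

By Proposition 5, Window Best-Fit does at least as well in both totals. ∎

For instance, the example in [1] has servers $(2,12)$ and $(12,2)$, demands $(0.2,1)$ and $(1,0.2)$, and entitlements of ten tasks each. In either order of offers, the rule gives the first server the ten memory-heavy tasks and the second server the ten CPU-heavy tasks.

With any number of resources, dividing every server equally gives each user at least $1/n$ of its entitlement. Our last result shows that with three resources no online rule has a better guarantee.

**Proposition 7 (Three resources).** *Consider divisible tasks with three resources, $n\ge2$ users, and any $\varepsilon>0$. Let each server make one offer, and let a randomized rule know the demands and entitlements but not the future offers. On some cluster, it gives some user at most $1/n+\varepsilon$ of its entitlement in expectation.*

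**Proof:** Take $\Gamma\ge\max\{2,n/\varepsilon\}$, and give user $i$ the demand $\mathbf D_i=(1,\Gamma^{i-n},\Gamma^{-i})$. The first server is $(1,n,n)$. For some user $i^*$, the remaining servers have capacities $\mathbf D_j$, one for each $j\ne i^*$.

The cluster has $n$ units of CPU and at least $n$ units of each other resource, so CPU determines every global dominant share. Each user can run one task, with $i^*$ on the first server, and this exhausts the CPU. All entitlements thus equal 1, whichever user is $i^*$.

The rule's response to the first offer is therefore independent of $i^*$. Choose $i^*$ to be a user that receives at most $1/n$ tasks there in expectation. Each later server holds at most $1/\Gamma$ of its tasks. Its expected total is at most $1/n+n/\Gamma\le1/n+\varepsilon$. ∎

## VI. Concluding Remarks

We have studied the online placement problem that arises in implementing DRFH. For indivisible tasks and two resources, the optimal competitive ratio is $\Theta(\sqrt{\log k/\log\log k})$ with departures and $\Theta(\log\log k)$ without them. For divisible two-resource tasks that wait for offers, Window Best-Fit attains the DRFH entitlements exactly. None of these guarantees extends to three resources.

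The constants in Sec. IV are large and have not been optimized, and we have not evaluated the rules on traces. The lower bounds use capacities that span many orders of magnitude, so better guarantees may hold in clusters with less variation. With three resources and departures, the optimal ratio lies between $\Omega(\sqrt k)$ and $O(k)$, and its exact order remains open.
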